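# Ball-Proximal Optimization in Arbitrary Norms: Acceleration and Finite Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a real-valued convex function by exact minimization over balls of radius $t$, given a bound $D>t$ on the distance to a minimizer. Both lengths are measured in the same arbitrary norm. For any family of finite-dimensional normed spaces of unbounded dimension, the guarantees that hold uniformly over the family are governed by one exponent $q\in[2,\infty]$, the infimal power type of uniform convexity attainable by renorming. No method, even a randomized one, can guarantee that $K$ calls multiply the objective gap by less than $(1-K^{1/q}t/D)_+^K$.

If $q=\infty$, the ball-proximal point method with weight decay attains this bound exactly, for every $K$ and every $D/t$. This covers the $\ell_1$, $\ell_\infty$, nuclear, and spectral norms in unrestricted dimension. If $q<\infty$, a method using the returned points and the directions of their certifying subgradients attains the bound with $K^{1/q-o(1)}$ in place of $K^{1/q}$. As $D/t\to\infty$, the optimal number of calls for relative accuracy $\varepsilon\le1/2$ is then
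$$\min\Big\{(D/t)^q,\ \big((D/t)\log(1/\varepsilon)\big)^{q/(q+1)}\Big\}^{1+o(1)}.$$

Consequently, any uniform improvement on the factor $(1-t/D)^K$, for a single $K$ and a single ratio $D/t$, implies both polynomial acceleration and exact termination in polynomially many calls. For the $\ell_p$ and Schatten-$p$ norms, the call counts are determined up to factors depending only on $p$.

**Keywords:** ball-proximal point method; non-Euclidean optimization; acceleration; finite termination; uniform convexity; oracle complexity.

**Mathematics Subject Classification (2020):** Primary 90C25; Secondary 90C60, 46B20.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in E}f(x),$$
where $E=(\mathbb R^d,\|\cdot\|)$ is a normed space and $f$ is convex. The norm need not be Euclidean, smooth, or strictly convex. The objective is accessed through a ball oracle, which for a center $y$ returns a point of
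$$\operatorname{brox}_f^t(y)=\operatorname*{arg\,min}_{\|u-y\|\le t}f(u).$$
The ball-proximal point method (BPM) uses each output as the next center. We allow any rule for choosing centers and count only oracle calls.

For the Euclidean norm and initial distance $D_0>t$, Richtárik and Li (2026) present three guarantees for BPM. After $K$ calls, the relative objective gap is at most $(1-t/D_0)^K$. It is also at most $\exp(-2K^2t^2/D_0^2)$. Finally, a minimizer is reached within $\lceil D_0^2/t^2\rceil$ calls. In addition, other choices of centers reduce the dependence on $D_0/t$ at fixed accuracy from linear to the power $2/3$ (Carmon et al., 2020).

The geometric rate has a counterpart in every norm. We identify the norms in which it can be improved without dependence on the dimension, and the size of the improvement. Acceleration and finite termination turn out to be the same property of the geometry.

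**Standing assumptions.** We write $E^*$ for the dual space, $\|\cdot\|_*$ for its norm, and $a_+=\max\{a,0\}$.

**Assumption 1 (Objective).** The function $f:E\to\mathbb R$ is convex and has a minimizer $x^\star$ with $\|x^\star-x^0\|\le D$. The method knows $x^0$, $D$, and $t$, and $\rho:=D/t>1$.

**Assumption 2 (Exact calls).** The oracle is a Borel map sending each $y\in E$ to a triple $(u,f(u),g)$ such that
$$\|u-y\|\le t,\qquad g\in\partial f(u),\qquad \langle g,y-u\rangle=t\|g\|_*. \tag{1}$$

System (1) is the optimality condition for $u\in\operatorname{brox}_f^t(y)$, so it always has a solution. If $g=0$, then $u$ is a global minimizer.

**Assumption 3 (Family of norms).** The space $E$ ranges over a family $\mathcal F$ of finite-dimensional normed spaces whose dimensions are unbounded.

Let $\Delta(x)=f(x)-f(x^\star)$ and $\Delta_0=\Delta(x^0)>0$. The best guarantee for $K$ calls that is uniform over the family is
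$$\mathcal E_K(\rho)=\sup_{E\in\mathcal F}\ \inf_{\text{methods}}\ \sup_{f,\ \text{oracle}}\ \frac{\Delta(\hat x)}{\Delta_0}.$$
Here a method is deterministic, may depend on $E$, $K$, and $\rho$, and may output any point $\hat x$. Let $N(\rho,\varepsilon)$ be the least $K\ge1$ with $\mathcal E_K(\rho)\le\varepsilon$. Thus $N(\rho,0)$ is the optimal termination count. Translation and scaling do not affect these quantities, so **we take $x^0=0$, $t=1$, and $D=\rho$ from now on.**

Table 1 lists the results. The quantities $q$ and $\mathcal R_K$ are defined in Section 1.1.

**Table 1.** Optimal guarantees, uniformly over a family of norms. Here $L=\log(1/\varepsilon)$, $\varepsilon\le1/2$, and $\Lambda=\min\{\rho^q,(\rho L)^{q/(q+1)}\}$.

| Quantity | Setting | Bound or conclusion | See |
|---|---|---|---|
| Objective gap | Every family | $\mathcal E_K\ge(1-K^{1/q}/\rho)_+^K$ | §4 |
| Objective gap | $q=\infty$ | $\mathcal E_K=(1-1/\rho)^K$ | §1.1 |
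| Objective gap | Closed under $\ell_r$-powers, $2\le r<\infty$ | $\mathcal E_K=\big(1-\Theta(K/(\rho\mathcal R_K))\big)_+^K$ | §4 |
| Call count | $q<\infty$, $\rho\to\infty$ | $N=\Lambda^{1+o(1)}$ | §5 |
| Call count | $\ell_p$ or Schatten-$p$, $1<p<\infty$ | $N=\Theta_p(\Lambda)$ with $q=\max\{2,p\}$ | §5 |

### 1.1 One exponent, five equivalent properties

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. A *tree of depth $K$* is a sequence of functionals $\phi_i=\phi_i(\sigma_1,\ldots,\sigma_{i-1})\in E^*$, $1\le i\le K$, with $\|\phi_i\|_*\le1$. Define
$$\mathcal R_K(E)=\sup_{\text{trees}}\mathbb E\Big\|\sum_{i=1}^K\sigma_i\phi_i\Big\|_*,\qquad \mathcal R_K=\sup_{E\in\mathcal F}\mathcal R_K(E).$$
This is the unnormalized sequential Rademacher complexity of the unit ball. It is nondecreasing and subadditive in $K$, and $\mathcal R_1=1$. A constant tree shows that it is at least a constant multiple of $\sqrt K$. We can therefore define $q\in[2,\infty]$ by
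$$1-\frac1q=\limsup_{K\to\infty}\frac{\log\mathcal R_K}{\log K},\qquad\text{with }\frac1\infty=0. \tag{2}$$

**Theorem 1.1 (Objective-gap bounds for every family of norms).** *Under Assumptions 1–3, for all $K\ge1$ and $\rho>1$,*
$$\Big(1-\frac{K^{1/q}}{\rho}\Big)_+^K\ \le\ \mathcal E_K(\rho)\ \le\ \Big(1-\frac1\rho\max\Big\{1,\frac{K}{14\,\mathcal R_K}\Big\}\Big)_+^K. \tag{3}$$
*The lower bound also holds for randomized methods, in the sense of Theorem 4.2.*

By (2), $K/\mathcal R_K\ge K^{1/q-o(1)}$. The lower bound contains no constant depending on the family, and this makes the two sides of (3) equal when $q=\infty$.

Say that $\mathcal F$ has *convexity type* $p\in[2,\infty)$ if there are $c,C>0$ such that every $E\in\mathcal F$ carries a norm $|\cdot|$ with $\|x\|\le|x|\le C\|x\|$ and
$$|x|,|y|\le1\quad\Longrightarrow\quad\Big|\frac{x+y}2\Big|\le1-c\|x-y\|^p. \tag{4}$$

**Corollary 1.2 (Exact dichotomy).** *Under Assumptions 1–3, the following are equivalent.*

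1. *The exponent $q$ is finite.*
2. *There is at least one pair $(K,\rho)$ with $\mathcal E_K(\rho)<(1-1/\rho)^K$.*
3. *The termination count $N(\rho,0)$ is bounded by a polynomial in $\rho$.*
4. *There is $c>0$ with $N(\rho,1/2)=O(\rho^{1-c})$.*
5. *The family has convexity type $p$ for some finite $p$.*

*If they fail, then $\mathcal E_K(\rho)=(1-1/\rho)^K$ for all $K\ge1$ and $\rho>1$, and BPM with weight decay attains this value.*

Appendix B.8 derives both statements from the results below.

### 1.2 Extending the theory beyond the Euclidean norm

The polyhedral example of Richtárik and Li (2026, Theorem 4.11) shows that their quadratic termination count is asymptotically sharp for Euclidean BPM. Theorem 1.1 applies to all methods and all families of norms. It shows that termination exponent $q$ always goes together with acceleration exponent $q/(q+1)$. The Euclidean exponents $2$ and $2/3$ are one case of this relation.

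The main difficulty is the lower bound. The usual constructions for $\ell_p$ norms hide the minimizer along unused coordinates or orthogonal directions. A general family need not contain such a system with the right exponent. For instance, James (1974) constructed a nonreflexive space that does not contain uniformly isomorphic copies of $\ell_1^n$. Its finite-dimensional subspaces form a family with $q=\infty$, yet they contain neither $\ell_1^n$ nor $\ell_\infty^n$ uniformly. We obtain hidden directions from long blocks of a nearly extremal martingale and then remove all losses by a second blocking argument.

### 1.3 Related work

Carmon et al. (2020) accelerated the Euclidean ball oracle using the scheme of Monteiro and Svaiter (2013), and proved a lower bound of order $\rho^{2/3}$. Carmon et al. (2022) removed the bisection from that scheme, leaving $\rho^{2/3}$ times one logarithm. Gruntkowska et al. (2025) developed the broximal framework, and Gruntkowska and Richtárik (2025) studied BPM in general norms.

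The closest non-Euclidean results are those of Adil et al. (2024) and Contreras, Guzmán, and Martínez-Rubio (2024). The former give nearly tight rates for $\ell_p$ ball oracles with $p\ge2$. The latter obtain $\widetilde O(\rho^{m/(m+1)})$ calls with $m=\max\{2,p\}$, and $\widetilde O(\rho)$ for $p=\infty$. Their framework applies whenever a uniformly convex regularizer is available, so the upper exponent at fixed accuracy is not new here. Our contributions are the lower bound for every family, the exact dichotomy, and the matching dependence on accuracy down to $\varepsilon=0$.

Our method uses the usual two sequences of accelerated schemes, with a damping weight similar in purpose to that of Carmon et al. (2022). Richtárik and Mahran (2026) accelerate smooth Euclidean problems using only gradient directions, with the help of line and plane searches. The link between martingales and renorming is due to Pisier (1975). The link to online regret is due to Srebro, Sridharan, and Tewari (2011) and Rakhlin, Sridharan, and Tewari (2015).

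Hiding affine pieces by concentration goes back to Nemirovski (1994), and was developed for non-Euclidean norms by Diakonikolas and Guzmán (2020). Our second blocking argument adapts an idea of James (1964).

## 2 One-step progress in a general norm

Assumptions 1 and 2 hold throughout Sections 2 and 3.

### 2.1 The geometric rate

In a general norm, a BPM step may increase the distance to $x^\star$. Shrinking the center toward the starting point removes the need to control this distance. This is the Frank–Wolfe interpretation of weight decay; see, for example, Pethick et al. (2025).

**Lemma 2.1 (BPM with weight decay).** *The iteration $x^{k+1}\in\operatorname{brox}^1_f\big((1-1/\rho)x^k\big)$ satisfies $\Delta(x^K)\le(1-1/\rho)^K\Delta_0$.*

### 2.2 Progress from an extrapolated center

Suppose that the center lies between a current point $x$ and a guess $v$ for the minimizer. The call then reduces the objective gap, separates $v$ from $x^\star$ by a large margin, or does some of each. The next lemma combines these outcomes.

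**Lemma 2.2 (Separation or objective decrease).** *Let $x,v\in E$ and $\theta\in(0,1]$. Suppose that the call at $y=(1-\theta)x+\theta v$ returns $u$ and $g\ne0$. Set*
$$n=\frac{g}{\|g\|_*},\qquad s=\langle n,x-u\rangle,\qquad w=\frac{n}{1+s_+},\qquad x^+=\begin{cases}u,&s>0,\\x,&s\le0.\end{cases} \tag{5}$$
*Then $\Delta(x^+)\le\Delta(x)$. If $\Delta(x^+)>0$, then*
$$\theta\langle w,v-x^\star\rangle+\frac1\theta\log\frac{\Delta(x)}{\Delta(x^+)}\ge1. \tag{6}$$

Both lemmas are proved in Appendix B.1. The proof of (6) eliminates $\|g\|_*$ between two subgradient inequalities, as in Richtárik and Li (2026, Corollary 3.2).

The update (5) uses neither objective values nor the magnitude of $g$. If the norm is differentiable away from zero and $u$ is not optimal, then $n$ is the gradient of the norm at $y-u$. In that case the returned point alone determines the update.

## 3 Accelerated objective-gap bounds

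An *online rule* chooses $v^k\in E$ from previously observed functionals $w^0,\ldots,w^{k-1}$ of dual norm at most one. It has *regret at most $G$ over $K$ rounds* if, for every such sequence,
$$\sum_{k=0}^{K-1}\langle w^k,v^k-z\rangle\le G\qquad\text{whenever }\|z\|\le\rho.$$

Given a rule and $\theta\in(0,1]$, the accelerated method repeats the following steps for $k=0,\ldots,K-1$.

1. Obtain $v^k$ from the rule and call the oracle at $(1-\theta)x^k+\theta v^k$.
2. If the returned subgradient is zero, output the returned point and stop.
3. Otherwise compute $w^k$ and $x^{k+1}$ by (5), and pass $w^k$ to the rule.

If it has not stopped, it outputs $x^K$.

**Theorem 3.1 (Acceleration from a regret bound).** *Suppose that an online rule has regret at most $G$ over $K$ rounds.*

1. *If $K\le G$, the method with $\theta=K/(2G)$ outputs a point with*
$$\Delta(\hat x)\le\Delta_0\exp\Big(-\frac{K^2}{4G}\Big).$$
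2. *If $K>G$, calling the oracle at $v^k$ and passing $g^k/\|g^k\|_*$ to the rule produces a zero subgradient within $K$ calls.*

The next lemma is known in substance from the online-learning work cited in Section 1.3.

**Lemma 3.2 (An online rule for every norm).** *Every space $E$ admits an online rule with regret at most $3\rho\,\mathcal R_K(E)$ over $K$ rounds.*

Appendix B.2 contains both proofs. The rule in Lemma 3.2 is not claimed to be efficiently computable. For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, mirror descent has regret of the same order.

## 4 Lower bounds for all methods

### 4.1 Hidden functionals

The hard objectives are built from functionals that are all large at one point, although each is nearly zero at any point chosen before it is revealed.

**Definition 4.1 (Hidden margin).** Functionals $n_1,\ldots,n_{K+1}\in E^*$ form a *$\beta$-chain* if $\|n_k\|_*\le1$ for $k\le K$ and some $x$ with $\|x\|\le1$ satisfies $\langle n_k,x\rangle\ge\beta$ for all $k\le K+1$.

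A number $\beta>0$ is a *$K$-hidden margin* of $\mathcal F$ if there is $c_0>0$ with the following property. For every $\delta>0$, some $E\in\mathcal F$ admits finitely valued random functionals $n_1,\ldots,n_{K+1}$ that form a $\beta$-chain with probability at least $c_0$ and satisfy
$$\mathbb E\big[\langle n_k,z\rangle^2\mid n_1,\ldots,n_{k-1}\big]\le\delta\|z\|^2\qquad(z\in E,\ k\le K+1). \tag{7}$$

The norm of the last functional is unrestricted, because that functional only has to be hidden from the final output. The probability $c_0$ may be small, but it must not depend on $\delta$.

A randomized method chooses its centers and its output as measurable functions of the earlier answers and an independent seed.

**Theorem 4.2 (Lower bound from a hidden margin).** *Let $\beta$ be a $K$-hidden margin with $\beta\rho>1$. Fix $0<\kappa<1-1/(\beta\rho)$ and $\gamma>0$. There is $E\in\mathcal F$ such that, for every randomized method making at most $K$ calls, some objective and oracle satisfying Assumptions 1 and 2 give*
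$$\mathbb P\big(\Delta(\hat x)\ge\kappa^K\Delta_0\big)\ge1-\gamma.$$
*In particular, $\mathcal E_K(\rho)\ge(1-1/(\beta\rho))^K$.*

See Appendix B.3 for the proof.

### 4.2 The margin available in every family

**Theorem 4.3 (Universal hidden margin).** *Under Assumption 3, for every $K\ge1$, every $\beta\in(0,K^{-1/q})$ is a $K$-hidden margin.*

The proof, in Appendix B.4, combines the two lemmas of Appendix A. The value $K^{-1/q}$ is the margin of $K$ coordinate functionals on the unit ball of $\ell_q$. Thus every family with exponent $q$ has the lower bound that these coordinates would give, whether or not it contains copies of $\ell_q^K$.

### 4.3 Constant-factor bounds for block norms

Write $\ell_r^m(E)$ for $E^m$ with the norm $(\sum_i\|x_i\|^r)^{1/r}$. A family is *closed under $\ell_r$-powers* if it contains $\ell_r^m(E)$, up to isometry, for all $E\in\mathcal F$ and $m\ge1$. One example is $\{\ell_2^m(E_0):m\ge1\}$ for any fixed space $E_0$. For such families, $\mathcal R_K$ determines the rate up to universal constants.

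**Theorem 4.4 (Block norms).** *If $\mathcal F$ is closed under $\ell_r$-powers for some $r\in[2,\infty)$, then $\mathcal R_K/(6K)$ is a $K$-hidden margin. Under Assumptions 1 and 2, for all $K\ge1$ and $\rho>1$,*
$$\Big(1-\frac{6K}{\rho\mathcal R_K}\Big)_+^K\le\mathcal E_K(\rho)\le\Big(1-\frac{K}{14\rho\mathcal R_K}\Big)_+^K.$$

Appendix B.5 constructs the required functionals.

## 5 Call counts and particular geometries

**Corollary 5.1 (Optimal call counts).** *Under Assumptions 1–3, let $q<\infty$, $\varepsilon\in[0,1/2]$, and $L=\log(1/\varepsilon)\in(0,\infty]$. If $p<\infty$ and $\mathcal R_K\le AK^{1-1/p}$ for all $K$, then*
$$\min\Big\{\Big(\frac\rho2\Big)^q,\Big(\frac{\rho L}2\Big)^{\frac q{q+1}}\Big\}\le N(\rho,\varepsilon)\le\Big\lceil\min\big\{(14A\rho)^p,(14A\rho L)^{\frac p{p+1}}\big\}\Big\rceil.$$
*Such a constant $A$ exists for every $p>q$. With $\Lambda=\min\{\rho^q,(\rho L)^{q/(q+1)}\}$, it follows that $N=\Lambda^{1+o(1)}$ as $\rho\to\infty$, uniformly in $\varepsilon$. If $p=q$ is admissible, then $N=\Theta_{A,q}(\Lambda)$.*

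The geometric meaning of $q$ is given by a form of Pisier's renorming theorem. We prove it in order to keep the constants uniform over the family.

**Proposition 5.2 (The exponent as a convexity type).** *Under Assumption 3, $q$ is the infimum of the convexity types of $\mathcal F$, with $\inf\varnothing=\infty$.*

These statements are proved in Appendices B.6 and B.7.

**Example 5.3 ($\ell_p$ and Schatten-$p$ norms).** Fix $1<p<\infty$, let $p'=p/(p-1)$, and allow all dimensions. The dual norms satisfy
$$\tfrac12\big(\|\xi+\phi\|_*^s+\|\xi-\phi\|_*^s\big)\le\|\xi\|_*^s+C\|\phi\|_*^s,$$
with $(s,C)=(p',1)$ for $p\ge2$ and $(s,C)=(2,p'-1)$ for $p\le2$; see Ball, Carlen, and Lieb (1994). Iteration gives $\mathcal R_K\le(CK)^{1/s}$. For $p\ge2$, coordinate functionals attain this bound. Hence $q=\max\{2,p\}$, and $N=\Theta_p(\Lambda)$.

**Example 5.4 (Endpoint norms).** For $\ell_\infty^d$ with $d\ge K$, coordinate functionals give $\mathcal R_K(E)=K$. For $\ell_1^d$ with $d=2^K$, the same value is attained by $K$ functionals whose coordinates run through all sign patterns. Diagonal matrices transfer these examples to the spectral and nuclear norms. Weight decay is therefore exactly optimal for each of the four families.

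The unrestricted dimension matters here. For example, $\mathcal R_K(\ell_1^d)\le\sqrt{2K\log(2d)}$, so Theorem 3.1 accelerates in $\ell_1^d$ once $K$ exceeds a multiple of $\log(2d)$.

**Example 5.5 (Spectral norm with a fixed number of rows).** Let $\mathcal F$ consist of the matrix spaces with $d_0$ rows and arbitrarily many columns, under the spectral norm. Then
$$\Big(1-\frac{\sqrt{\lceil K/d_0\rceil}}\rho\Big)_+^K\le\mathcal E_K(\rho)\le\Big(1-\frac{\max\{1,\sqrt{K/d_0}/14\}}\rho\Big)_+^K.$$
Weight decay is exactly optimal for $K\le d_0$, and acceleration begins at a constant multiple of $d_0$ calls. The verification is in Appendix B.9.

## 6 Discussion

For guarantees that are uniform over a family of norms, there are only two possibilities. Either the segment contraction is exactly optimal, or polynomial acceleration and polynomial termination are both available, with exponents determined by the same number $q$.

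Three questions are left open. For a general family with finite $q$, the quantities $K^{1/q}$ and $K/\mathcal R_K$ in (3) are only shown to agree up to a subpolynomial factor. For a nonsmooth norm, the returned point need not determine the direction of $g$, and we do not determine the complexity when that direction is withheld. Finally, the distance bound could be given in a different norm from that of the balls, as in the first-order setting of Martínez-Rubio et al. (2026).

The accelerated method requires a distance bound and calls at extrapolated centers. The latter is why $f$ is assumed finite everywhere. None of the bounds accounts for the cost of solving a ball subproblem.

# Appendix

## A Auxiliary results

### A.1 Hidden functionals with a large sum

We use Dvoretzky's theorem in the following form. For every $M$, each normed space of sufficiently large dimension contains vectors $e_1,\ldots,e_M$ such that $\frac12\|c\|_2\le\|\sum_ic_ie_i\|\le\|c\|_2$ for all $c\in\mathbb R^M$.

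**Lemma A.1.** *Under Assumption 3, let $0<\nu<1-1/q$. For every sufficiently large integer $J$ and every $\delta>0$, some $E\in\mathcal F$ admits finitely valued random functionals $b_1,\ldots,b_J$ such that*
$$\mathbb E\big[\langle b_i,z\rangle^2\mid b_1,\ldots,b_{i-1}\big]\le\delta\|z\|^2\qquad(z\in E,\ i\le J) \tag{8}$$
*and*
$$\mathbb P\Big(\max_i\|b_i\|_*\le1,\ \Big\|\sum_ib_i\Big\|_*\ge J^\nu\Big)\ge\frac1{1728J}. \tag{9}$$

*Proof.* Suppose first that $q=2$. Apply Dvoretzky's theorem to $E^*$ with $M=Jm$, where $m\ge1/\delta$. Divide the vectors into $J$ groups of size $m$, and choose $b_i$ independently and uniformly from group $i$. The upper norm estimate implies $\sum_j\langle e_j,z\rangle^2\le\|z\|^2$, which gives (8). The lower estimate gives $\|\sum_ib_i\|_*\ge\sqrt J/2\ge J^\nu$ for large $J$.

Now let $q>2$, and choose $\nu'$ with $\max\{\nu,1/2\}<\nu'<1-1/q$.

*Choice of scale.* Fix $J\ge2$. By (2) and monotonicity, the sequence $a_j=\mathcal R_{J^j}/J^{j\nu'}$ is unbounded. Hence infinitely many $j$ satisfy $a_{j+1}\ge\max\{a_j,J\}$. For these $j$, subadditivity gives $a_j\ge a_{j+1}/J\ge1$. There are therefore arbitrarily large $m$ with
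$$\mathcal R_{Jm}\ge J^{\nu'}\mathcal R_m,\qquad\mathcal R_m\ge m^{\nu'}.$$
Choose one with $m^{1-2\nu'}\le\delta$. Take $E\in\mathcal F$ and a tree of depth $Jm$ whose signed sum has expected norm at least $\mathcal R_{Jm}/2$. Set
$$B_i=\frac1{\mathcal R_m}\sum_{j=(i-1)m+1}^{im}\sigma_j\phi_j,\qquad Z=\Big\|\sum_{i=1}^JB_i\Big\|_*.$$
Then $\mathbb EZ\ge J^{\nu'}/2$. Scalar martingale differences are orthogonal, so
$$\mathbb E\big[\langle B_i,z\rangle^2\mid\sigma_1,\ldots,\sigma_{(i-1)m}\big]\le\frac m{\mathcal R_m^2}\|z\|^2\le\delta\|z\|^2. \tag{10}$$

*Tails of a block.* Consider the unnormalized partial sums within one block. Conditionally on the past at any stopping time, the rest of the block is a tree of depth at most $m$. By Doob's maximal inequality, the norm of the subsequent displacement reaches $2\mathcal R_m$ with conditional probability at most $1/2$.

Restart each time this happens. Every completed displacement has norm at most $2\mathcal R_m+1\le3\mathcal R_m$. Thus $\|B_i\|_*>3l$ requires at least $l$ completed displacements, and
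$$\mathbb P(\|B_i\|_*>3l)\le2^{-l}\quad(l=0,1,\ldots),\qquad\mathbb E\|B_i\|_*^2\le9\sum_{l\ge0}(2l+1)2^{-l}=54.$$

*Conclusion.* We have $\mathbb EZ^2\le54J^2$. The Paley–Zygmund inequality and $\nu'>1/2$ give
$$\mathbb P\big(Z\ge J^{\nu'}/4\big)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{864J}.$$
Let $l=\lceil3\log_2J\rceil$ and $b_i=B_i/(3l)$. Then $\max_i\|b_i\|_*>1$ has probability at most $J^{-2}$. Hence (9) holds once $J\ge1728$ and $J^{\nu'}/(12l)\ge J^\nu$. These conditions do not involve $\delta$. Finally, (8) follows from (10). ∎

### A.2 Extracting a chain

The rows of a matrix have *successive supports* if every nonzero entry of each row lies to the left of every nonzero entry of all later rows.

**Lemma A.2.** *Fix $K\ge1$, $\alpha\in(0,1)$, $\nu>1-\alpha$, and $0<\beta<K^{-\alpha}$. For every sufficiently large $J$, there is a finite set $\mathcal C$ of $(K+1)\times J$ matrices with successive row supports and the following property. In any finite-dimensional normed space, if $\|b_i\|_*\le1$ for all $i$ and $\|\sum_{i=1}^Jb_i\|_*\ge J^\nu$, then for some $c\in\mathcal C$ the functionals $n_k=\sum_ic_{ki}b_i$ form a $\beta$-chain.*

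*Proof.* Choose $\tau\in(0,1)$ with $(1-\tau)^2K^{-\alpha}-\tau\ge\beta$, and put $Q=\max\{K,2\}$.

*Selecting indices.* Take a unit vector $x_0$ at which $\sum_ib_i$ attains its norm. Let $a_1\ge\cdots\ge a_J$ be the numbers $\langle b_i,x_0\rangle$ in decreasing order. For large $J$, some $j\ge1$ with $Q^j<J$ satisfies $a_{Q^j+1}\ge Q^{-\alpha j}$. Otherwise
$$J^\nu\le\sum_ia_i\le Q+\sum_{j\ge1:\,Q^j<J}Q^{j+1-\alpha j}=O_{Q,\alpha}(J^{1-\alpha}),$$
which is false for large $J$.

Select $Q^j+1$ indices with $\langle b_i,x_0\rangle\ge Q^{-\alpha j}$, keeping their original order. Reserve the last selected functional and call it $b$. For a nonempty set $I$ of the other selected indices, define
$$\mu(I)=\min\big\{\|\xi\|_*:\xi\in\operatorname{conv}\{b_i:i\in I\}\big\}.$$
Evaluation at $x_0$ gives $1/J\le Q^{-\alpha j}\le\mu(I)\le1$.

*Selecting a level.* We claim that some such $I$ splits into successive nonempty sets $I_1,\ldots,I_K$ with
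$$\mu(I)\ge K^{-\alpha}\bar\mu,\qquad\bar\mu:=\max_k\mu(I_k). \tag{11}$$
For $K=1$, take $I=I_1$. For $K\ge2$, arrange the $K^j$ indices in order as the leaves of a complete $K$-ary tree. Descend from the root, always choosing a child with the largest value of $\mu$. The product of the $j$ parent-to-child ratios is at least $K^{-\alpha j}$. One of them is at least $K^{-\alpha}$, which proves (11).

Let $\tilde n_k$ be a minimum-norm point of $\operatorname{conv}\{b_i:i\in I_k\}$, divided by $\bar\mu$. Then $\|\tilde n_k\|_*\le1$, and its coefficients lie in $[0,J]$. By separation, some unit vector $x_1$ satisfies $\langle b_i,x_1\rangle\ge\mu(I)$ for all $i\in I$. Therefore
$$\langle\tilde n_k,x_1\rangle\ge K^{-\alpha},\qquad\langle\tilde n_k,x_0\rangle\ge0\qquad(k\le K).$$

*The last functional.* Put $x_2=(1-\tau)x_1+\tau x_0$. Since $\langle b,x_2\rangle-(1-\tau)\langle b,x_1\rangle\ge\tau/J$, some $x\in\{x_1,x_2\}$ has $|\langle b,x\rangle|\ge\tau/(2J)$. Choose the sign in $\tilde n_{K+1}=\pm(2J/\tau)b$ so that $\langle\tilde n_{K+1},x\rangle\ge1$. Now $\|x\|\le1$, and all $K+1$ functionals are at least $(1-\tau)K^{-\alpha}$ at $x$.

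*Rounding.* Multiply each functional by $1-\tau$ and round its coefficients toward zero to multiples of $\tau/J$. The rounding error has dual norm at most $\tau$. The resulting functionals satisfy $\|n_k\|_*\le1$ for $k\le K$ and $\langle n_k,x\rangle\ge\beta$ for $k\le K+1$. It suffices to let $\mathcal C$ consist of all matrices with successive row supports whose entries are multiples of $\tau/J$ of magnitude at most $2J/\tau$. ∎

## B Proofs

### B.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* The unit ball centered at $(1-1/\rho)x^k$ contains $(1-1/\rho)x^k+x^\star/\rho$. Convexity gives $\Delta(x^{k+1})\le(1-1/\rho)\Delta(x^k)$. ∎

*Lemma 2.2.* Let $h=\langle n,u-x^\star\rangle$. The subgradient inequality at $u$ gives
$$0\le\Delta(u)\le h\|g\|_*,\qquad\Delta(x)-\Delta(u)\ge s\|g\|_*. \tag{12}$$
In particular, $h\ge0$ and $\Delta(x^+)\le\Delta(x)$. By (1), $\langle n,y-u\rangle=1$. Since
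$$\theta(v-x^\star)=(y-u)-(x-u)+\theta(x-x^\star),$$
we obtain
$$\theta\langle n,v-x^\star\rangle=1-s+\theta(h+s). \tag{13}$$
If $s\le0$, the right side is at least one, $w=n$, and $x^+=x$. This proves (6) in that case.

If $s>0$, eliminating $\|g\|_*$ from (12) gives
$$\frac{\Delta(u)}{\Delta(x)}\le1-\frac s{h+s},\qquad\text{so}\qquad\log\frac{\Delta(x)}{\Delta(u)}\ge\frac s{h+s}.$$
Put $r=\theta(h+s)/s>0$ and $\lambda=s/(1+s)\in(0,1)$. By (13), the left side of (6) is at least
$$1-2\lambda+\lambda r+\frac1r\ge1-2\lambda+2\sqrt\lambda\ge1.\qquad∎$$

### B.2 Proofs of Theorem 3.1 and Lemma 3.2

*Theorem 3.1.* For part 1, we may assume that the method does not stop early and that $\Delta(x^K)>0$. All earlier gaps are then positive. Summing (6) and applying the regret bound at $x^\star$ gives
$$\log\frac{\Delta_0}{\Delta(x^K)}\ge\theta K-\theta^2G=\frac{K^2}{4G}.$$
For part 2, suppose that all $K$ subgradients are nonzero, and let $n^k=g^k/\|g^k\|_*$. By (1) and the subgradient inequality,
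$$\langle n^k,v^k-x^\star\rangle=1+\langle n^k,u^k-x^\star\rangle\ge1.$$
Summation gives $K\le G$, a contradiction. ∎

*Lemma 3.2.* Write $R=\mathcal R_K(E)$. For $\xi\in E^*$, define
$$W_j(\xi)=\sup_{\text{trees of depth }j}\mathbb E\Big\|\xi+\sum_{i=1}^j\sigma_i\phi_i\Big\|_*,\qquad W=\frac1K\sum_{j=0}^{K-1}W_j.$$
These functions are convex and even. For $j\le K$, we have $\|\xi\|_*\le W_j(\xi)\le\|\xi\|_*+R$, and the same bounds hold for $W$.

Let $\|w\|_*\le1$. Joining two trees under the root $w$ shows that
$$\tfrac12\big[W_j(\xi+w)+W_j(\xi-w)\big]\le W_{j+1}(\xi).$$
Averaging over $j$ and using $W_K-W_0\le R$ gives
$$\tfrac12\big[W(\xi+w)+W(\xi-w)\big]\le W(\xi)+R/K. \tag{14}$$

Put $\xi^k=\sum_{i<k}w^i$, choose $z^k\in\partial W(\xi^k)\subset E$, and let $v^k=-\rho z^k$. Since $W(\xi^k-w^k)\ge W(\xi^k)-\langle w^k,z^k\rangle$, inequality (14) implies
$$W(\xi^{k+1})\le W(\xi^k)+\langle w^k,z^k\rangle+2R/K.$$
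The regret is therefore at most
$$\rho\Big(\|\xi^K\|_*-\sum_{k<K}\langle w^k,z^k\rangle\Big)\le\rho\big(W(0)+2R\big)\le3\rho R.\qquad∎$$

### B.3 Proof of Theorem 4.2

Choose $\eta\in(0,\beta)$ such that $a=(\beta-\eta)\rho$ satisfies $\kappa a<a-1$. Then choose $\zeta\in(0,\eta)$ with
$$\kappa a\le a-1-\zeta,\qquad\kappa(\eta+\zeta)\le\eta-\zeta. \tag{15}$$
Take $E$ and $n_1,\ldots,n_{K+1}$ from Definition 4.1 with $\delta=\gamma c_0\zeta^2/(K+1)^2$, independently of the seed. Let $\mathcal G$ be the event that they form a $\beta$-chain.

*The objective.* Define
$$\ell_k(z)=\kappa^{k-1}\big(a-\langle n_k,z\rangle+\eta\|z\|\big),\qquad f_k=\max\{0,\ell_1,\ldots,\ell_k\},\qquad f=f_{K+1}.$$
All these functions are finite and convex. On $\mathcal G$, let $x$ be the vector in Definition 4.1. Then $\ell_k(\rho x)\le0$ for all $k$. Hence $f$ has minimum zero, satisfies Assumption 1, and has $\Delta_0=f(0)=a$.

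*The oracle.* For each of the finitely many possible functions $f_i$, fix a Borel selection of solutions of (1). One exists because the solution sets are nonempty and compact and their graph is closed.

At a center $y$, let $\mathcal O_k$ return the selected answer $(u,f_i(u),g)$ for the least $i\le k$ such that $f_i(u)=f_k(u)$. The index $i=k$ always qualifies. Because $f_i\le f_k$ with equality at $u$, this answer satisfies (1) for $f_k$. The oracle for $f$ is $\mathcal O_{K+1}$.

If the point $u$ returned by $\mathcal O_k(y)$ satisfies $f(u)=f_k(u)$, then
$$\mathcal O_{K+1}(y)=\mathcal O_k(y). \tag{16}$$
Indeed, the index used by $\mathcal O_k$ then qualifies for $f$. Any smaller index that qualified for $f$ would also qualify for $f_k$.

*A simulated run.* We may assume that the method makes exactly $K$ calls. Answer its $k$th call using $\mathcal O_k$. Denote the center by $y^k$, the returned point by $u^k$, and the final output by $y^{K+1}$. The points $u^1,\ldots,u^{j-1},y^j$ depend only on the seed and $n_1,\ldots,n_{j-1}$.

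Let $\mathcal H$ be the event that
$$|\langle n_j,z\rangle|\le\zeta\|z\|\qquad\text{for all }j\le K+1\text{ and }z\in\{u^1,\ldots,u^{j-1},y^j\}.$$
By (7), Markov's inequality, and a union bound,
$$\mathbb P(\mathcal H^c)\le(K+1)^2\delta/\zeta^2=\gamma c_0.$$
Hence $\mathbb P(\mathcal H^c\mid\mathcal G)\le\gamma$.

*Agreement with the true run.* On $\mathcal G\cap\mathcal H$, the bounds $\|n_k\|_*\le1$ and $\|u^k-y^k\|\le1$ give
$$\langle n_k,u^k\rangle\le1+\zeta\|y^k\|\le1+\zeta+\zeta\|u^k\|\qquad(k\le K).$$
For every $j>k$, it follows from (15) that
$$\begin{aligned}\ell_k(u^k)&\ge\kappa^{k-1}\big(a-1-\zeta+(\eta-\zeta)\|u^k\|\big)\\&\ge\kappa^k\big(a+(\eta+\zeta)\|u^k\|\big)\ge\ell_j(u^k).\end{aligned}$$
Thus $f(u^k)=f_k(u^k)$. By (16) and induction, the simulated run is the true run on $f$. Its output satisfies
$$f(y^{K+1})\ge\ell_{K+1}(y^{K+1})\ge\kappa^K\big(a+(\eta-\zeta)\|y^{K+1}\|\big)\ge\kappa^K\Delta_0.$$
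Averaging over the outcomes in $\mathcal G$ gives a fixed objective and oracle for which this holds with probability at least $1-\gamma$ over the seed. For the last assertion, take $\gamma<1$ and let $\kappa\uparrow1-1/(\beta\rho)$. ∎

### B.4 Proof of Theorem 4.3

Choose $\alpha\in(1/q,1)$ with $\beta<K^{-\alpha}$, and then $\nu\in(1-\alpha,1-1/q)$. Fix $J$ large enough for Lemmas A.1 and A.2. Let $\mathcal C$ be the finite set from Lemma A.2, and let $M\ge1$ bound the absolute row sums of its matrices.

Given $\delta>0$, apply Lemma A.1 with $\delta/M^2$ in place of $\delta$. On the event in (9), some matrix in $\mathcal C$ produces a $\beta$-chain. Hence one fixed matrix $c\in\mathcal C$ does so with probability at least
$$c_0=\frac1{1728\,J\,|\mathcal C|}.$$
This number does not depend on $\delta$.

Define $n_k=\sum_ic_{ki}b_i$ on the whole probability space. Since the row supports are successive, $n_1,\ldots,n_{k-1}$ are determined by the $b_i$ preceding the support of row $k$. The tower property, (8), and Minkowski's inequality give
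$$\mathbb E\big[\langle n_k,z\rangle^2\mid n_1,\ldots,n_{k-1}\big]\le\Big(\sum_i|c_{ki}|\Big)^2\frac\delta{M^2}\|z\|^2\le\delta\|z\|^2.$$
This is (7). ∎

### B.5 Proof of Theorem 4.4

First, $\mathcal R_{7K}\ge\frac{35}{16}\mathcal R_K$. To see this, repeat each functional of a depth-$K$ tree seven times, and branch according to the majority of the seven signs. Given the majority signs, each sum of seven signs has conditional mean $35/16$ times its majority sign. Jensen's inequality gives the claim.

We may therefore choose $E\in\mathcal F$ and a tree of depth $7K$ with $\mathbb E\|\sum_k\sigma_k\phi_k\|_*\ge2\mathcal R_K$. Let $x(\sigma)$ be a unit vector at which the sum attains its norm, and set
$$a_k=\mathbb E\langle\sigma_k\phi_k,x(\sigma)\rangle.$$
Then $\sum_ka_k\ge2\mathcal R_K$. Any $K$ of these numbers sum to at most $\mathcal R_K$, because fixing the other signs leaves a tree of depth $K$. Hence the $6K$ smallest sum to at least $\mathcal R_K$. It follows that at least $K+1$ indices satisfy $a_k\ge\mathcal R_K/(6K)$.

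Let $\Omega=\{-1,1\}^{7K\times m}$ carry the uniform measure. The space $\widetilde E=L_r(\Omega;E)$ is isometric to a member of $\mathcal F$. Draw independent uniform indices $i_1,\ldots,i_{7K}\in\{1,\ldots,m\}$, and put $\sigma_k(\omega)=\omega_{k,i_k}$. Define functionals on $\widetilde E$ by
$$\langle b_k,Z\rangle=\mathbb E_\omega\big[\omega_{k,i_k}\big\langle\phi_k(\sigma_1(\omega),\ldots,\sigma_{k-1}(\omega)),Z(\omega)\big\rangle\big].$$
Each has norm at most one and takes the value $a_k$ at the unit vector $\omega\mapsto x(\sigma(\omega))$.

Fix $i_1,\ldots,i_{k-1}$. The functions $\omega\mapsto\omega_{k,i}$ are orthonormal. Bessel's inequality and $r\ge2$ therefore give
$$\mathbb E_{i_k}\langle b_k,Z\rangle^2\le\frac1m\mathbb E_\omega\|Z(\omega)\|^2\le\frac1m\|Z\|_{\widetilde E}^2.$$
Keep $K+1$ of the indices with $a_k\ge\mathcal R_K/(6K)$, in increasing order, and take $m\ge1/\delta$. This verifies Definition 4.1 with $c_0=1$. The two bounds follow from Theorem 4.2 and the upper bound in Theorem 1.1. ∎

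### B.6 Proof of Corollary 5.1

Suppose that $\mathcal E_K(\rho)\le\varepsilon$ and $K\le(\rho/2)^q$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the lower bound in (3) gives $K^{1+1/q}\ge\rho L/2$. This proves the lower bound on $N$.

The upper bound in (3) gives $\mathcal E_K(\rho)\le\exp(-K^{1+1/p}/(14A\rho))$. It also gives $\mathcal E_K(\rho)=0$ when $K\ge(14A\rho)^p$. These prove the upper bound on $N$.

By (2), a suitable $A$ exists for every $p>q$. For $\rho\ge2$,
$$\min\{\rho^p,(\rho L)^{p/(p+1)}\}\le\Lambda^{p/q}.$$
Moreover, $\Lambda\to\infty$ as $\rho\to\infty$, uniformly in $\varepsilon\le1/2$. Letting $p\downarrow q$ gives $N=\Lambda^{1+o(1)}$. The case $p=q$ is immediate from the two bounds. ∎

### B.7 Proof of Proposition 5.2

*Convexity type $p$ implies $q\le p$.* Start with $P_0=E$. Call the oracle at a point $v^k\in P_k$ of least $|\cdot|$-norm. If the subgradient is nonzero, normalize it to $n^k$ and set
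$$P_{k+1}=P_k\cap\{z:\langle n^k,v^k-z\rangle\ge1\}.$$
Each $P_k$ contains $x^\star$, so $|v^k|\le C\rho$. Also $\|v^{k+1}-v^k\|\ge1$, and $r:=|v^{k+1}|\ge|v^k|$ is positive. The midpoint of $v^k$ and $v^{k+1}$ lies in $P_k$, so (4) gives $|v^k|\le r(1-cr^{-p})$. Thus
$$|v^k|^p\le r^{p-1}|v^k|\le|v^{k+1}|^p-c.$$
A zero subgradient appears within $O(\rho^p)$ calls. On the other hand, (3) gives $N(\rho,0)\ge\rho^q$. Hence $q\le p$.

*Every $p>q$ is a convexity type.* Choose $p_0\in(q,p)$ and $A\ge1$ with $\mathcal R_K\le AK^{1-1/p_0}$ for all $K$. Fix $E\in\mathcal F$, and let $W^*$ be the convex conjugate of the function $W$ in Appendix B.2. On the unit ball, $W^*$ is even and convex, with values in $[-\mathcal R_K,0]$.

Test $W^*(x)$ at $\xi+w$ and $W^*(y)$ at $\xi-w$. Applying (14) and maximizing over $\xi$ and $\|w\|_*\le1$ gives
$$\frac{W^*(x)+W^*(y)}2-W^*\Big(\frac{x+y}2\Big)\ge\frac{\|x-y\|}2-AK^{-1/p_0}.$$
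Call the left side the midpoint gap. The function $\psi_K=(W^*-W^*(0))/(AK^{1-1/p_0})$ maps the unit ball into $[0,1]$. Its midpoint gap is at least $1/K$ whenever $\|x-y\|\ge4AK^{-1/p_0}$.

On the unit ball, define
$$\psi(x)=\|x\|+\sum_{j\ge1}\frac{\psi_{2^j}(x)}{j(j+1)}.$$
Convexity gives $\|x\|\le\psi(x)\le2\|x\|$. For $x\ne y$, take the least $j$ with $2^j\ge(4A/\|x-y\|)^{p_0}$. The midpoint gap of $\psi$ is at least
$$\frac{2^{-j}}{j(j+1)}\ge c_1\|x-y\|^p,$$
where $c_1>0$ depends only on $A$, $p_0$, and $p$.

Let $|\cdot|$ be the norm with unit ball $\{\psi\le1/2\}$. Then $2\|x\|\le|x|\le4\|x\|$. For $|x|,|y|\le1$, put $z=(x+y)/2$ and $\lambda=c_1\|x-y\|^p$. We have $0\le\psi(z)\le1/2-\lambda$ and $\psi(2z)\le2$. By convexity,
$$\psi\big((1+\lambda/2)z\big)\le(1-\lambda/2)\psi(z)+\lambda\le1/2.$$
Hence $|z|\le(1+\lambda/2)^{-1}\le1-\lambda/4$, which is (4). ∎

### B.8 Proofs of Theorem 1.1 and Corollary 1.2

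*Theorem 1.1.* The lower bound is trivial when $K^{1/q}\ge\rho$. Otherwise apply Theorems 4.2 and 4.3, and let $\beta\uparrow K^{-1/q}$.

Lemma 2.1 gives the upper bound $(1-1/\rho)^K$. For the other term, apply Theorem 3.1 and Lemma 3.2 with $G=3\rho\mathcal R_K$. If $K>G$, then $\mathcal E_K(\rho)=0$. If $K\le G$, put $z=K/(4G)\le1/4$. Then
$$\mathcal E_K(\rho)^{1/K}\le e^{-z}\le1-\frac{7z}8\le1-\frac K{14\rho\mathcal R_K}.\qquad∎$$

*Corollary 1.2.* For $q=\infty$, the lower bound in (3) and Lemma 2.1 give $\mathcal E_K(\rho)=(1-1/\rho)^K$. Hence property 2 implies property 1. By Corollary 5.1, property 1 implies properties 3 and 4. Property 3 clearly implies property 2. So does property 4, because $(1-1/\rho)^K\to1$ when $K=O(\rho^{1-c})$ and $\rho\to\infty$. Properties 1 and 5 are equivalent by Proposition 5.2. ∎

### B.9 Verification of Example 5.5

The nuclear norm lies between the Frobenius norm and $\sqrt{d_0}$ times that norm. Orthogonality of martingale differences gives $\mathcal R_K\le\sqrt{d_0K}$, so (3) yields the upper bound.

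For the lower bound, take $K+1$ groups of $m$ columns. Let $e_k$ be a matrix unit whose column is drawn independently and uniformly from group $k$. Assign its row by cycling through the $d_0$ rows. Each $e_k$ has nuclear norm one, and $\mathbb E\langle e_k,Z\rangle^2\le\|Z\|^2/m$.

For $\tau>0$, the rows of $X=\sum_{k\le K}e_k+\tau e_{K+1}$ have disjoint supports. Hence $\|X\|^2\le\lceil K/d_0\rceil+\tau^2$. The functionals $e_1,\ldots,e_K,e_{K+1}/\tau$ all equal one at $X$. Taking $m$ large shows that $(\lceil K/d_0\rceil+\tau^2)^{-1/2}$ is a $K$-hidden margin. Apply Theorem 4.2 and let $\tau\downarrow0$. ∎
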